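\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{corol}[defi]{Corollary}
\newtheorem{quest}[defi]{Question}

\newcommand{\ol}{\overline}
\newcommand{\sse}{\subseteq}
\newcommand{\es}{\emptyset}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Usat}{\mathcal{USAT}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\SSk}[1]{\mathrm{SS}_{#1}}
\newcommand{\RSk}[1]{\mathrm{RS}_{#1}}
\DeclareMathOperator{\sems}{ss}
\DeclareMathOperator{\rs}{rs}
\DeclareMathOperator{\fs}{fs}
\DeclareMathOperator{\whd}{whd}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\lit}{lit}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inp}{in}
\DeclareMathOperator{\out}{out}

\begin{document}

\title{Clause space at fixed levels:\\ NP-complete at three, PSPACE-complete from four}
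\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Bounding a hardness measure for resolution by a constant $k$ yields a class of easy unsatisfiable clause-sets. For depth, width and tree-space these classes can be recognised in polynomial time. Beyersdorff and Kullmann asked whether this is also true for resolution space and semantic space. We determine the complexity of every level of both measures. In their way of counting, where a resolvent may overwrite a parent, the levels $k \le 2$ are known to be decidable in linear time. We show that level $3$ is NP-complete, and that every fixed level $k \ge 4$ is PSPACE-complete, already for clauses of length at most four.

  The hardness holds with a gap, and extends to algebraic reasoning: it is PSPACE-hard to distinguish clause-sets of resolution space at most $5$ from clause-sets in $n$ variables which need monomial space $\Omega(\log n)$ over every field.

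  Finally we show that every fixed level of asymmetric width, that is, Kleine B\"uning's $k$-resolution, is decidable in polynomial time. This was open for $k \ge 3$.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A hardness measure for resolution is meant to explain why some SAT instances are difficult and others are easy. On the easy side, a measure $h$ yields a hierarchy, whose $k$-th level consists of the unsatisfiable clause-sets $F$ with $h(F) \le k$. Beyersdorff and Kullmann \cite{BK} compare the main measures, namely depth, hardness, two forms of width and three forms of space. Depth, hardness and width are characterised there by games or by consistent sets of partial assignments.

For depth, hardness, tree-space and symmetric width, each fixed level is decidable in polynomial time by exhaustive search or saturation (see \cite{Ku99,BK}). Three measures remain. For \emph{resolution space} $\rs(F)$, also called clause space \cite{ET}, and for \emph{semantic space} $\sems(F)$ \cite{ABRW}, polynomial-time decidability of the fixed levels is posed as a question in \cite[Subsection 3.2]{BK}. For \emph{asymmetric width} $\whd(F)$ the question goes back to Kleine B\"uning \cite{KB}. It is solved for $k \le 2$ \cite{BKB}, and is discussed as an open problem for $k \ge 3$ in \cite[Subsection 5.1]{BK}. In this report all three cases are settled.

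\subsection{Fixed levels of space}

There are good reasons to expect that constant space is easy to recognise. For bounded clause-length, constant space implies constant width \cite{AD}, and so a refutation can be found in polynomial time. Moreover, the known completeness results for related measures need the bound $k$ to be part of the input. This is so for the PSPACE-completeness of black pebbling \cite{GLT}, black-white pebbling \cite{HP} and tree-space \cite{HU}, and for the EXPTIME-completeness of width \cite{Be}. All these problems are in P for fixed $k$. See \cite{No} for a survey on space, and \cite{PR} for a quadratic lower bound on tree-like size at clause space four.

The expectation turns out to be wrong, unless $\mathrm{P} = \mathrm{PSPACE}$. For both $h = \rs$ and $h = \sems$, the complexity of deciding whether $F$ is unsatisfiable with $h(F) \le k$ is as follows.
\begin{center}
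  \begin{tabular}{c|c|c}
    $k \le 2$ & $k = 3$ & every fixed $k \ge 4$\\ \hline
    linear time \cite{BK} & NP-complete & PSPACE-complete
  \end{tabular}
\end{center}
All instances produced by our reductions are unsatisfiable, so the difficulty lies only in determining the space.

\subsection{Methods}

A few long clauses can store a whole configuration of a Turing machine, and a refutation can update this configuration exponentially often. The difficulty is to force it to do so. A refutation with one spare place can keep an old configuration while computing a new one, and then mix the two, which destroys the simulation.

We therefore nest the simulation into itself. Every machine step requires a complete run of an inner copy. A refutation which follows an accepting computation carries the configurations of all outer copies along in the same long clauses, at no extra cost. If the machine does not accept, then configurations must be mixed at every level of nesting, and the costs of this add up. We prove this for Horn clause-sets whose variables are grouped into blocks, where only the number of blocks in memory is charged.

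Several ingredients of the translation to clause space come from earlier work. Reading a space-bounded refutation backwards, with negated configurations, is used in \cite{FLMNV2}. Transferring space lower bounds by substitution and projection is the method of Ben-Sasson and Nordstr\"om \cite{BN}; our substitutions act on whole blocks instead of single variables. The schedules of Section \ref{sec:blocks} are a form of the path duality studied in \cite{Da}. For monomial space we adapt the locality lemma of \cite{ABRW}, which was combined with XOR-substitution in \cite{FLMNV1}.

\subsection{Overview on results}

\begin{enumerate}
\item Theorem \ref{thm:blocks}: the nested simulation by block systems.
\item Theorem \ref{thm:four}: every fixed level $k \ge 4$ of $\rs$ and $\sems$ is PSPACE-complete.
\item Theorem \ref{thm:func}: resolution space $5$ versus monomial space $\Omega(\log n)$ is PSPACE-hard.
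\item Theorem \ref{thm:eq3}: $\sems$ and $\rs$ have the same level $3$, as conjectured in \cite[Subsection 3.2]{BK}.
\item Theorem \ref{thm:three}: this level is NP-complete (with no bound on the clause-length).
\item Theorem \ref{thm:kres}: every fixed level of $\whd$ is in P.
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Clause-sets}

The notation is that of \cite{BK}. A clause is a finite set of literals without a complementary pair, and a clause-set is a finite set of clauses. The empty clause is $\bot$, the empty clause-set is $\top$, and $\Usat$ is the set of unsatisfiable clause-sets. We write $\var(F)$ for the variables of $F$, $n(F)$ for their number, and $\lit(F)$ for all literals over them. The result of applying a partial assignment $\varphi$ to $F$ is $\varphi * F$, and $\varphi_C$ is the assignment which falsifies just the literals of $C$. We often write clauses as implications.

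A \emph{term} is a set of literals without a complementary pair, read as a conjunction, or as the partial assignment making these literals true. The negation of a term $T$ is the clause $\ol{T} = \set{\ol{x} : x \in T}$.

\subsection{Space}

\begin{defi}\label{def:space}
  A \textbf{semantic $k$-sequence for $F$} is a sequence $\top = K_1, \dots, K_p$ of clause-sets with at most $k$ clauses each, such that for $i \ge 2$ either $K_i = K_{i-1} \cup \set{E}$ for some $E \in F$ (download), or $K_{i-1} \models K_i$ (inference). It is \textbf{complete} if $K_p \in \Usat$.

  In a \textbf{resolution $k$-sequence}, an inference adds at most one resolvent of two clauses of $K_{i-1}$, and in the same step removes any clauses. Completeness here means $\bot \in K_p$.

  For $F \in \Usat$, the least $k$ with a complete semantic $k$-sequence is $\sems(F)$, and the least $k$ with a complete resolution $k$-sequence is $\rs(F)$. Let
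  \[
    \SSk{k} := \set{F \in \Usat : \sems(F) \le k}, \qquad \RSk{k} := \set{F \in \Usat : \rs(F) \le k}.
  \]
\end{defi}
Remarks:
\begin{enumerate}
\item We have $\sems(F) \le \rs(F)$. Applying a partial assignment to a sequence shows $\sems(\varphi * F) \le \sems(F)$. For the same reason we may assume that sequences use only variables of $F$.
\item The first level of both measures is given by $\bot \in F$, and the second by refutability via unit-clause propagation \cite[Subsection 3.2]{BK}.
\item $\SSk{k}$ and $\RSk{k}$ are in PSPACE: guess the sequence step by step, and apply Savitch's theorem.
\item Some authors count a resolvent together with both of its parents. This increases $\rs$ by at most one.
\end{enumerate}

\subsection{Refutations read backwards}

Upper bounds will be described by lists of terms, which are changed by the following \emph{moves} for $F$.
\begin{description}
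\item[Split:] replace $T$ by $T \cup \set{x}$ and $T \cup \set{\ol{x}}$, where $x$ is unassigned by $T$.
\item[Weaken:] remove literals from a term.
\item[Merge:] delete one of two equal terms.
\item[Propagate:] add an unassigned literal $x$ to $T$, if $x \in E \sse \ol{T} \cup \set{x}$ for some $E \in F$.
\item[Close:] delete $T$, if $E \sse \ol{T}$ for some $E \in F$.
\end{description}

\begin{lem}\label{lem:terms}
  Suppose that these moves lead from the list $(\es)$ to the empty list, with at most $k-1$ terms at any time. Then $F \in \RSk{k}$.
\end{lem}
\begin{proof}
  Go through the lists in reverse order. Assign to each term $T$ a clause contained in $\ol{T}$, and keep just the assigned clauses. Undoing a weakening or a merge needs no new clause, and to undo a closing we download $E$.

  To undo a split, consider the clauses assigned to the two halves. Either one of them is contained in $\ol{T}$, or they are resolvable on $x$, with resolvent contained in $\ol{T}$. A propagation is undone in the same way, after downloading $E$ as the second clause. At most $k$ clauses are present at any time, and the last one is $\bot$.
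\end{proof}

\section{Block systems}
\label{sec:blocks}

\subsection{Walks and schedules}

\begin{defi}\label{def:blocks}
  A \textbf{block system} $H$ has variables, called \textbf{items}, which are partitioned into \textbf{blocks}. The blocks are the vertices of a directed graph without loops, in which every block has at most three neighbours (counting both directions). The clauses of $H$ are:
  \begin{itemize}
  \item \textbf{facts}, that is, positive unit-clauses;
  \item \textbf{inner rules} $a \to c$ or $a \wedge b \to c$, with all items in the same block;
  \item \textbf{arc rules} $a \to b$, with $a \in B$ and $b \in B'$ for an arc $(B,B')$;
  \item one negative unit-clause, whose item is the \textbf{goal}.
  \end{itemize}
\end{defi}

We compare a very restricted way of refuting $H$ with a very liberal one.

\begin{defi}\label{def:walk}
  For a directed walk $B_1, \dots, B_m$ let $S_0 := \es$, and let $S_i \sse B_i$ be the closure under inner rules of the facts in $B_i$ together with the items of $B_i$ obtained from $S_{i-1}$ by arc rules. The walk is \textbf{winning} if $S_m$ contains the goal.
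\end{defi}

\begin{defi}\label{def:safe}
  A \textbf{schedule} is a finite sequence $R_1, R_2, \dots$ of sets of blocks. A \textbf{solution} consists of assignments $\sigma_t$ to the items of the blocks in $R_t$, such that
  \begin{enumerate}
  \item $\sigma_t$ satisfies every clause of $H$ all of whose items it assigns;
  \item $\sigma_t$ and $\sigma_{t+1}$ agree on the blocks in $R_t \cap R_{t+1}$.
  \end{enumerate}
  $H$ is \textbf{$d$-safe} if every schedule with $\abs{R_t} \le d$ for all $t$ has a solution.
\end{defi}

A block which leaves the schedule may return with other values. The solution may depend on the whole schedule, and this is essential for our lower bounds.

We reduce from the following problem ORBIT. The input is a circuit $\pi: \set{0,1}^n \to \set{0,1}^n$ and a vector $s \in \set{0,1}^n$. The question is whether $\pi^r(s)$ has first bit $1$ for some $r \ge 0$. This is PSPACE-hard, since $\pi$ can compute one step of a polynomially space-bounded machine. By adding two bits to the configuration we can assume that $\pi$ never changes the first bit from $1$ to $0$, and always flips the second bit. We also assume that $\pi$ consists of binary NAND-gates, and that its outputs are gates $g_1, \dots, g_n$ (and not inputs).

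\begin{thm}\label{thm:blocks}
  From an instance $(\pi,s)$ of ORBIT and $d \ge 1$, an unsatisfiable block system $H$ can be computed in time polynomial in $\abs{\pi}$ and $4^d$, such that:
  \begin{enumerate}
  \item for a positive instance, $H$ has a winning walk;
  \item for a negative instance, $H$ is $d$-safe.
  \end{enumerate}
\end{thm}
The proof occupies the next two subsections.

\subsection{The construction}

The \emph{nodes} are the words over $\set{0,1,2,3}$ of length at most $d$. They form a tree, in which a word $u$ has height $d - \abs{u}$. For an inner node $v$, the \emph{successors} of its children $v0, v1, v2, v3$ are $v1, v2, v3, v1$, respectively. So $v0$ leads into a cycle of length three. The nodes $v1, v2, v3$ on this cycle are called \emph{working}.

Every node $u$ has two blocks $I_u$ and $O_u$. Let $\Bl_u$ be the set of blocks of $u$ and of all its descendants. A leaf $u$ has the arc $(I_u,O_u)$. An inner node $v$ has the arcs $(I_v,I_{v0})$ and $(O_{v1},O_v)$, and the arc $(O_u,I_{u'})$ for every child $u$ with successor $u'$. No block has more than three neighbours.

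The items and clauses are as follows, where $1 \le j \le n$ and $\varepsilon \in \set{0,1}$.
\begin{description}
\item[Tokens.] Every $O_u$ contains an item $\tau_u$, which is a fact if $u$ is a leaf. The token of the root is the goal.
\item[Memory.] For working $u$, every $B \in \Bl_u$ contains items $m^B_{u,j,\varepsilon}$. For every arc $(B,B')$ with both ends in $\Bl_u$ we have the rules $m^B_{u,j,\varepsilon} \to m^{B'}_{u,j,\varepsilon}$.
\item[Computation.] For working $u$, the block $O_u$ contains its own items $g^0, g^1$ for each gate $g$ of $\pi$. The $j$-th input of $\pi$ is represented by the pair $m^{O_u}_{u,j,0}, m^{O_u}_{u,j,1}$. A gate $g$ with arguments $a, b$ has the rules
  \[
    a^1 \wedge b^1 \to g^0, \qquad a^0 \to g^1, \qquad b^0 \to g^1.
  \]
  Furthermore $O_u$ has output items $o_{u,j,\varepsilon}$, with the rules $\tau_u \wedge g_j^{\varepsilon} \to o_{u,j,\varepsilon}$. Finally there is the \emph{clash rule} $m^{O_u}_{u,2,0} \wedge m^{O_u}_{u,2,1} \to g_1^1$, which only serves to make $H$ unsatisfiable in all cases.
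\item[Start.] For $u = v0$, the block $O_u$ has output items $o_{u,j,\varepsilon}$, with the rules $\tau_u \to o_{u,j,s_j}$.
\item[Hand-over.] If $u'$ is the successor of $u$, then we have the rules $o_{u,j,\varepsilon} \to m^{I_{u'}}_{u',j,\varepsilon}$.
\item[Exit.] For $u = v1$, the block $O_u$ contains an item $e_u$, with the rules $\tau_u \wedge m^{O_u}_{u,1,1} \to e_u$ and $e_u \to \tau_v$.
\end{description}
There are $O(4^d)$ blocks, each with $O(dn + \abs{\pi})$ items and rules. For $x \in \set{0,1}^n$ let $[x] := \set{(j,x_j) : 1 \le j \le n}$. We say that a memory \emph{holds} $x$ if its items with indices in $[x]$ are true.

\begin{lem}\label{lem:unsat}
  $H$ is unsatisfiable.
\end{lem}
\begin{proof}
  We show by induction on the height that the facts and rules imply all tokens. Suppose that the tokens of the children of $v$ are true. Going round the cycle, the memory of $v3$ holds both $\pi^2(s)$ and $\pi^5(s)$. These differ in the second bit, so the clash rule yields $o_{v3,1,1}$. Hand-over, memory rules and exit now yield $\tau_v$.
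\end{proof}

\begin{lem}\label{lem:yes}
  For a positive instance, $H$ has a winning walk.
\end{lem}
\begin{proof}
  By induction we construct a walk $W_u$ from $I_u$ to $O_u$ within $\Bl_u$, which derives $\tau_u$ in its last block. Such a walk carries along the memory of $u$ and of all ancestors of $u$, since each of its arcs copies these memories.

  For a leaf take the single arc. For an inner node $v$, start with $I_v$ and continue with $W_{v0}, W_{v1}, W_{v2}, W_{v3}, W_{v1}, \dots$ The successive passes through working children hold $s, \pi(s), \pi^2(s), \dots$ in their memory. The first bit is eventually constant $1$, so some pass through $v1$ derives $e_{v1}$. Then go to $O_v$.
\end{proof}

\subsection{Negative instances}

\begin{lem}\label{lem:no}
  For a negative instance, $H$ is $d$-safe.
\end{lem}
\begin{proof}
  Fix a schedule. Apart from the negative unit-clause, the conditions on a solution are definite Horn clauses in the values $\sigma_t(a)$. Take their least model, and call $a$ \emph{derivable at time $t$} if $\sigma_t(a) = 1$ in it. A derivation may move forwards and backwards in time, but only while the block of the current item stays in the schedule.

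  A \emph{visit} of a node $u$ is a maximal interval of times $t$ with $R_t \cap \Bl_u \ne \es$. It is \emph{successful} if $\tau_u$ is derivable at one of its times. It suffices to prove the following claim, which for the root says that the goal is never derivable when all $\abs{R_t} \le d$.
  \begin{quote}
    Every successful visit of a node $v$ of height $h$ contains a time $t$ with $\abs{R_t \cap \Bl_v} > h$.
  \end{quote}
  This is clear for $h = 0$. Let $h \ge 1$, and suppose that $J$ is a successful visit of $v$ with $\abs{R_t \cap \Bl_v} \le h$ for all $t \in J$. Every visit of a child of $v$ which meets $J$ is contained in $J$. Let $\mathcal{V}$ be the set of successful visits of children of $v$ within $J$.

  \emph{The visits overlap like a path.} By induction, a visit $V \in \mathcal{V}$ of a child $u$ contains a time at which at least $h$ blocks of $\Bl_u$ are present. No other block of $\Bl_v$ is present then. Different visits of $u$ are disjoint, so this time belongs to no other member of $\mathcal{V}$. Choose such a private time for every member, and order $\mathcal{V}$ by these times. Since visits are intervals, only neighbours in this order can intersect.

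  Write $V \rightsquigarrow V'$ if $V, V' \in \mathcal{V}$ intersect and the node of $V'$ is the successor of the node of $V$. No two nodes are successors of each other. So $\rightsquigarrow$ is an orientation of a subgraph of a path. It is therefore acyclic, and
  \begin{equation}\label{eq:deg}
    \text{a visit with an outgoing edge has at most one incoming edge.}
  \end{equation}

  \emph{Only genuine configurations are passed on.} For a visit $V \in \mathcal{V}$ of $u$, let $\inp(V)$ be the set of $(j,\varepsilon)$ such that some $m^B_{u,j,\varepsilon}$ is derivable at a time in $V$. Define $\out(V)$ in the same way from the items $o_{u,j,\varepsilon}$. The derivation of a memory item can be traced back, within the same visit, to a hand-over rule. The premise of that rule is an output item, and output items are only derivable in successful visits. Thus
  \begin{equation}\label{eq:flow}
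    \inp(V') \sse \bigcup_{V \rightsquigarrow V'} \out(V).
  \end{equation}
  We show by induction along $\rightsquigarrow$ that for every $V$ with an outgoing edge there is $r$ with $\out(V) \sse [\pi^r(s)]$. For visits of $v0$ take $r = 0$. Otherwise \eqref{eq:deg}, \eqref{eq:flow} and the induction hypothesis give $\inp(V) \sse [\pi^r(s)]$ for a single $r$. So the clash rule does not apply during $V$, and only the correct gate values for the input $\pi^r(s)$ are derivable. Hence $\out(V) \sse [\pi^{r+1}(s)]$.

  Since $J$ is successful, the exit rules show that some visit $V' \in \mathcal{V}$ of $v1$ has $(1,1) \in \inp(V')$. By \eqref{eq:flow}, some $\pi^r(s)$ has first bit $1$. This is a contradiction.
\end{proof}

Lemmas \ref{lem:unsat}, \ref{lem:yes} and \ref{lem:no} prove Theorem \ref{thm:blocks}.

\section{Space four and above}
\label{sec:four}

\subsection{The translation}

We give every block two copies. Any single copy can be switched off, but two adjacent copies can not both be switched off.

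\begin{defi}\label{def:F}
  Consider a block system $H$. Every block $B$ has two \textbf{sites} $B^1, B^2$. A site $w$ of $B$ has a variable $\lambda_w$, meaning that $w$ is \textbf{live}, and variables $z_{w,a}$ for $a \in B$. The clause-set $F(H)$ consists of:
  \begin{enumerate}
  \item The \textbf{cover clauses} $\lambda_{B^1} \vee \lambda_{B^2}$ for all blocks $B$, and $\lambda_{B^2} \vee \lambda_{C^1}$ for all arcs $(B,C)$.
  \item The \textbf{copy clauses} $\lambda_{B^1} \wedge \lambda_{B^2} \wedge z_{B^1,a} \to z_{B^2,a}$ for $a \in B$.
  \item The \textbf{guarded clauses}: take a clause of $H$, and for each of the one or two blocks it meets choose a site $w$, replace the items $a$ of that block by $z_{w,a}$, and add $\ol{\lambda_w}$.
  \end{enumerate}
\end{defi}
All clauses have length at most four. If $H$ is unsatisfiable, then so is $F(H)$: from a model of $F(H)$ we would get a model of $H$ by making an item true iff it is true at all live sites of its block.

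\begin{lem}\label{lem:up4}
  If $H$ has a winning walk, then $\rs(F(H)) \le 4$.
\end{lem}
\begin{proof}
  We apply Lemma \ref{lem:terms} with three terms. Let $T(w,S) := \set{\lambda_w} \cup \set{z_{w,a} : a \in S}$. When the walk is at $B$ with derived set $S$, our list is $T(B^1,S), T(B^2,S)$. For the first block this list is reached by splitting on $\lambda_{B^1}$, propagating and weakening.

  Let the walk proceed to $C$, with derived set $S'$. First split $T(B^1,S)$ on $\lambda_{B^2}$. In the positive half, the copy clauses propagate $T(B^2,S)$; weaken and merge. In the negative half, a cover clause propagates $\lambda_{C^1}$, and the guarded clauses then propagate $T(C^1,S')$. After weakening, the list is $T(B^2,S), T(C^1,S')$.

  Now split $T(B^2,S)$ on $\lambda_{C^1}$. The positive half propagates $T(C^1,S')$; weaken and merge. The negative half propagates $\lambda_{C^2}$, and then $T(C^2,S')$. After weakening we have the list for $C$. At the end of the walk, both terms are closed by guarded versions of the negative unit-clause.
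\end{proof}

\subsection{The lower bound}

Let $\sigma$ assign all items of $H$. An \emph{encoding} of $\sigma$ is an assignment to the variables of all sites which satisfies the cover clauses, and which has $z_{w,a} = \sigma(a)$ at all live sites $w$. Every encoding satisfies the copy clauses. If $\sigma$ satisfies a clause of $H$, then its encodings satisfy all guarded versions of that clause. We say that $\sigma$ \emph{supports} a clause-set $K$ if some encoding of $\sigma$ satisfies $K$.

\begin{lem}\label{lem:junta}
  For every clause-set $K$ over these variables with at most $k$ clauses, there is a set $R(K)$ of at most $4k^2$ blocks, such that whether $\sigma$ supports $K$ depends only on the values of $\sigma$ on $R(K)$.
\end{lem}
\begin{proof}
  Call a clause \emph{narrow} if its variables belong to at most $4k$ blocks. Let $R(K)$ consist of the blocks met by the narrow clauses of $K$. Suppose that an encoding $\alpha$ of $\sigma$ satisfies $K$, and that $\sigma'$ agrees with $\sigma$ on $R(K)$. We construct an encoding $\alpha'$ of $\sigma'$ satisfying $K$.

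  For every narrow clause choose a literal true under $\alpha$, and let $\alpha'$ agree with $\alpha$ on the site of this literal. Then treat the other clauses one by one. At most $4(k-1)$ blocks are equal or adjacent to the block of an already chosen literal. So we can choose a literal of the current clause at a site $w$ outside these blocks. Unless this literal is $\lambda_w$, set $\lambda_w$ to $0$, and set the other variables of $w$ so that the literal is true. Finally make all remaining sites live, with the values of $\sigma'$.

  All chosen literals are true under $\alpha'$. The live sites taken from $\alpha$ belong to $R(K)$, so they agree with $\sigma'$. A cover clause could only fail on two sites which are both taken from $\alpha$, and $\alpha$ satisfies it.
\end{proof}

\begin{lem}\label{lem:low4}
  If $H$ is unsatisfiable and $(8k^2+2)$-safe, then $\sems(F(H)) > k$.
\end{lem}
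\begin{proof}
  Consider a semantic $k$-sequence $K_1, \dots, K_p$ for $F(H)$. Let $R_1 := \es$. For $i \ge 2$ let $R_i$ consist of $R(K_{i-1}) \cup R(K_i)$ and, if step $i$ is a download, the at most two blocks of the downloaded clause. Take a solution of this schedule, and extend each $\sigma_i$ arbitrarily to all items.

  Clearly $\sigma_1$ supports $K_1 = \top$. If $\sigma_{i-1}$ supports $K_{i-1}$, then so does $\sigma_i$, because the two agree on $R(K_{i-1})$. An encoding of $\sigma_i$ which satisfies $K_{i-1}$ also satisfies the downloaded clause, if there is one, and thus it satisfies $K_i$. By induction $K_p$ is satisfiable.
\end{proof}

\begin{thm}\label{thm:four}
  For every fixed $k \ge 4$, both $\SSk{k}$ and $\RSk{k}$ are PSPACE-complete. Hardness holds already for unsatisfiable inputs with clauses of length at most four. Among such inputs it is PSPACE-hard to distinguish $\rs(F) \le 4$ from $\sems(F) = \Omega(\sqrt{\log n(F)})$.
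\end{thm}
\begin{proof}
  Apply Theorem \ref{thm:blocks} with $d := 8k^2+2$, and let $F := F(H)$. A positive instance gives $\sems(F) \le \rs(F) \le 4$ by Lemma \ref{lem:up4}. A negative instance gives $\rs(F) \ge \sems(F) > k$ by Lemma \ref{lem:low4}. For the last assertion add $\lceil \log_2 \abs{\pi} \rceil$ to $d$. The reduction remains polynomial, and $d = \Omega(\log n(F))$.
\end{proof}
Remarks:
\begin{enumerate}
\item If a resolvent is counted together with both parents, the gap gives PSPACE-completeness for every fixed $k \ge 5$.
\item In \cite[Section 6]{BK} a characterisation of $\sems(F) > k$ by sets of partial assignments is asked for. Unless $\mathrm{NP} = \mathrm{PSPACE}$, for no fixed $k \ge 4$ can it yield certificates which are of polynomial size and checkable in polynomial time.
\end{enumerate}

\section{Monomial space}
\label{sec:func}

With a different translation, the negative instances are hard even if the memory may hold an arbitrary boolean function of its clauses. This is essentially the functional calculus of \cite{ABRW}.

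\begin{defi}\label{def:fs}
  A \textbf{functional $k$-sequence for $F$} is a sequence of boolean functions $1 = \Phi_0, \dots, \Phi_p$ on $\var(F)$, such that for $i \ge 1$:
  \begin{enumerate}
  \item $\Phi_i$ is determined by the truth values of a set $K_i$ of at most $k$ clauses;
  \item $\Phi_{i-1} \wedge E_i \models \Phi_i$ for some $E_i \in F$.
  \end{enumerate}
  For $F \in \Usat$, let $\fs(F)$ be the least $k$ with such a sequence ending in $\Phi_p = 0$.
\end{defi}
We have $\fs(F) \le \sems(F)$. In polynomial calculus with resolution (PCR) over any field, a non-constant monomial expresses the negation of a clause. Hence $\fs(F)$ is also at most the monomial space of $F$ in PCR, even when only distinct monomials are counted.

\begin{defi}\label{def:G}
  For a block system $H$, take a variable $x_a$ for every item $a$, and a variable $\mu_B$ for every block $B$. The \textbf{value} of $a \in B$ is $x_a \oplus \mu_B$. The clause-set $G(H)$ says that these values satisfy $H$. It has one clause for each clause of $H$ and each assignment to the one or two variables $\mu_B$ involved.
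\end{defi}
Again the clauses have length at most four, and $G(H)$ is unsatisfiable if $H$ is. Flipping all variables of a block, including $\mu_B$, leaves all values unchanged.

\begin{lem}\label{lem:up5}
  If $H$ has a winning walk, then $\rs(G(H)) \le 5$.
\end{lem}
\begin{proof}
  At a block $B$ with derived set $S$ keep two terms, one for each $\varepsilon \in \set{0,1}$, saying $\mu_B = \varepsilon$ and $x_a = 1 - \varepsilon$ for $a \in S$. For the first block they are obtained by splitting on $\mu_B$ and propagating. To proceed to $C$, split both terms on $\mu_C$, propagate in all four terms, remove the literals of $B$, and merge. At the end both terms are closed. Now apply Lemma \ref{lem:terms}.
\end{proof}

\begin{lem}\label{lem:low5}
  If $H$ is unsatisfiable and $(4k+2)$-safe, then $\fs(G(H)) > k$.
\end{lem}
\begin{proof}
  Consider a functional $k$-sequence. We first extract a schedule from the sets $K_i$ and the clauses $E_i$ alone, and only afterwards choose values.

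  A \emph{link} is a clause of two literals from different blocks. A \emph{frame} $(R,L)$ consists of a set $R$ of blocks and a set $L$ of links, where no block is used by two links. The \emph{groups} of the frame are the pairs of blocks used by a link, and the single blocks of $R$ used by no link.

  Start with $(R_0,L_0) := (\es,\es)$. In step $i$, obtain $R_i^+$ from $R_{i-1}$ by adding the blocks of $E_i$. For $D \sse K_i$ let $N(D)$ be the set of groups of $(R_i^+,L_{i-1})$ in which some clause of $D$ has a literal. Choose an inclusion-maximal $D$ with $\abs{N(D)} \le 2\abs{D}$. Then $\abs{N(D') \setminus N(D)} \ge 2\abs{D'}$ for all $D' \sse K_i \setminus D$. By Hall's theorem, each $C \in K_i \setminus D$ can be given two groups of its own in $N(\set{C}) \setminus N(D)$.

  The frame $(R_i,L_i)$ keeps those blocks of $R_i^+$ and those links which belong to groups in $N(D)$. In addition it has a new link for every $C \in K_i \setminus D$, consisting of one literal of $C$ from each of its two groups. We have $\abs{R_i} \le 4k$ and $\abs{R_i^+} \le 4k+2$. So the schedule $R_0, R_1^+, R_1, R_2^+, \dots, R_p$ has a solution.

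  An assignment \emph{fits} one of our frames $(R,L)$ if it satisfies $L$, and gives to the items in $R$ the values which the solution prescribes at that time. This is a separate condition on each group. On a group it can be met while making any one given literal true: flip the block of that literal if necessary, and satisfy the link by flipping the other block if necessary. In particular, fitting assignments exist.

  We show by induction that every assignment fitting $(R_i,L_i)$ satisfies $\Phi_i$. For $i = 0$ this is trivial. An assignment fitting $(R_i^+,L_{i-1})$ satisfies $\Phi_{i-1}$ and $E_i$, and thus $\Phi_i$. Now let $\alpha$ fit $(R_i,L_i)$. For each $C \in K_i \setminus D$ choose a literal of its new link which is true under $\alpha$. These literals lie in different old groups outside $N(D)$. So we can change $\alpha$ on the old groups outside $N(D)$, keeping the chosen literals true, and obtain $\alpha'$ fitting $(R_i^+,L_{i-1})$. No variable of a clause in $D$ has changed, and the other clauses of $K_i$ are true under both assignments. Hence $\Phi_i(\alpha) = \Phi_i(\alpha') = 1$.

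  It follows that $\Phi_p \ne 0$.
\end{proof}

\begin{thm}\label{thm:func}
  Among unsatisfiable clause-sets with clauses of length at most four, it is PSPACE-hard to distinguish $\rs(F) \le 5$ from $\fs(F) = \Omega(\log n(F))$. For every fixed $k \ge 5$ it is also PSPACE-hard to distinguish $\rs(F) \le 5$ from $\fs(F) > k$.
\end{thm}
\begin{proof}
  Apply Theorem \ref{thm:blocks} with $d := 4k + 2 + \lceil \log_2 \abs{\pi} \rceil$, and then Lemmas \ref{lem:up5} and \ref{lem:low5}.
\end{proof}

Over every field, PCR simulates a resolution refutation of clause space $k$ in monomial space $O(k)$ \cite{ABRW}. So we obtain:
\begin{corol}\label{cor:pcr}
  There is a constant $k_0$ such that, for every field and every fixed $k \ge k_0$, it is PSPACE-hard to decide whether a clause-set has a PCR refutation of monomial space at most $k$.
\end{corol}

\section{Space three}
\label{sec:three}

A minimally un\-sat\-is\-fi\-able clause-set has more clauses than variables \cite{AL}. So up to renaming and complementing variables, the minimally unsatisfiable clause-sets with at most three clauses are
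\begin{equation}\label{eq:mu}
  \set{\bot}, \quad \set{\set{x},\set{\ol{x}}}, \quad \set{\set{x},\set{y},\set{\ol{x},\ol{y}}}, \quad \set{\set{x},\set{\ol{x},y},\set{\ol{x},\ol{y}}}.
\end{equation}
Each of them has a refutation using every clause once. In each of them, every resolvent subsumes one of its parents.

\subsection{Changing one clause at a time}

An \emph{elementary step} for $F$ replaces one member of a pair of clauses by a clause which follows from the pair together with one clause of $F$.

\begin{lem}\label{lem:elem}
  If $\sems(F) \le 3$, then elementary steps lead from $(E,E)$, for some $E \in F$, to $(\bot,\bot)$.
\end{lem}
\begin{proof}
  At most two clauses are present before a new clause is downloaded. So it suffices to show that elementary steps lead from $(C_1,C_2)$ to $(D_1,D_2)$, up to order, whenever $\set{C_1,C_2,E} \models \set{D_1,D_2}$ with $E \in F$.

  Let $M_i$ be a minimal subfamily of $C_1, C_2, E$ implying $D_i$. Suppose first that some $M_i$ omits $C_1$ or $C_2$, say $M_2$ omits $C_2$. Then replace $C_2$ by $D_1$, and after that $C_1$ by $D_2$.

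  So let both $M_i$ contain $C_1$ and $C_2$. Let $P_i$ be the clause of all literals which occur in $M_i$ while their complement does not. By minimality, $\varphi_{D_i}$ satisfies no clause of $M_i$, and $\varphi_{D_i} * M_i$ is minimally unsatisfiable. Hence the literals of $M_i$ assigned by $\varphi_{D_i}$ are precisely those of $P_i$. Thus $M_i \models P_i$ and $P_i \sse D_i$.

  We claim that $D_2$ follows from $P_1$, $E$ and just one of $C_1, C_2$. If $M_1 = M_2$, then $P_1 \sse D_2$. Otherwise w.l.o.g.\ $M_1$ consists of $C_1, C_2$, with resolvent $P_1$, and $M_2$ consists of all three clauses. After applying $\varphi_{D_2}$, the resolvent subsumes one of its parents by \eqref{eq:mu}, which proves the claim. If, say, $C_1$ is not needed, then replace $C_1$ by $P_1$, then $C_2$ by $D_2$, and finally $P_1$ by $D_1$.
\end{proof}

\begin{thm}\label{thm:eq3}
  $\SSk{3} = \RSk{3}$.
\end{thm}
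\begin{proof}
  We follow the elementary steps of Lemma \ref{lem:elem}, storing subclauses of the two current clauses. Suppose that a step keeps $C_1$ and derives $D$, using $E \in F$. Download $E$. By \eqref{eq:mu}, a subclause of $D$ has a resolution derivation which uses each of the three stored clauses at most once. Let each resolvent overwrite a parent other than the clause stored for $C_1$.
\end{proof}

\subsection{Runs}

For a set $T$ of literals, let $\cl(T)$ be its closure under unit-clause propagation in $F$, where $\cl(T) := \lit(F)$ in case of a conflict.

\begin{defi}\label{def:run}
  A \textbf{run} on $F$ is a sequence of unordered pairs of sets of literals. It starts with $(\cl(\set{x}),\cl(\set{\ol{x}}))$ for some $x \in \var(F)$. A step chooses a member $A$ of the current pair $(A,B)$ and a literal $u \in A$, and passes to
  \[
    \big(\cl(U),\ \cl(B \cup \set{\ol{u}})\big).
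  \]
  Here either $U = \set{u}$, or $U = \set{u,z} \sse A$ and there is $E \in F$ with $\set{\ol{u},z} \sse E \sse \set{\ol{u},z} \cup \ol{B}$. We say that $A$ is \textbf{reset} and $B$ is \textbf{extended}. The run \textbf{finds} the literals common to both members of its last pair.
\end{defi}

\begin{lem}\label{lem:runs}
  Consider $F \in \Usat$ with $\bot \notin F$.
  \begin{enumerate}
  \item If a run finds $\ell$, and $\sems(\langle \ell \to 1 \rangle * F) \le 3$, then $\sems(F) \le 3$.
  \item If $\sems(F) \le 3$, then some run finds a literal.
  \item In that case there is such a run of length $O(n(F)^9)$.
  \end{enumerate}
\end{lem}
\begin{proof}
  Part 1. Adding $\ol{\ell}$ to all clauses of a complete semantic $3$-sequence for $\langle \ell \to 1 \rangle * F$ gives a derivation of the clause $\set{\ol{\ell}}$ from $F$ in space $3$. Now read the pairs of the run as disjunctions of two terms, building the closures one literal at a time, and treating a conflict as the constant false. This gives a sequence of disjunctions from true to $\ell$, each implied by its predecessor and one clause of $F$. Negated and reversed, it leads from $\set{\ol{\ell}}$ to $\bot$ in space $3$.

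  Part 2. Assume that no run finds a literal. Then $\cl(\es) = \es$, and all pairs in runs consist of two disjoint terms. Call a pair $(A,B)$ of terms \emph{dominated} if $A$ or $B$ is empty, or if $A \sse \hat{A}$ and $B \sse \hat{B}$ for a pair $(\hat{A},\hat{B})$ in some run. Negating and reversing the sequence of Lemma \ref{lem:elem} leads from $(\es,\es)$ to $(\ol{E},\ol{E})$. The former pair is dominated and the latter is not. We get a contradiction by showing that a single step preserves domination.

  Such a step goes from $(A,B)$ to $(A,B')$, where $B \wedge E \models A \vee B'$ for some $E \in F$. We may assume $A, B' \ne \es$. Let $T := \es$ if $B = \es$, and $T := \hat{B}$ otherwise. Then $T$ is closed and disjoint from $A$, and $T * \set{E,\ol{A},\ol{B'}}$ is unsatisfiable. Take a minimally unsatisfiable subset $M$. If $E$ contributes to $M$, it does so with at least two literals. If $\ol{A}$ contributes, it does so unchanged.

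  If $M = \set{\bot}$, then $B' \sse T = \hat{B}$, and we are done. Otherwise \eqref{eq:mu} shows that both $\ol{A}$ and $\ol{B'}$ contribute, and leaves the following possibilities.
  \[
    \begin{array}{c|c|c}
      A & B' \setminus T & \text{contribution of } E\\ \hline
      \set{u} & \set{\ol{u}} & \text{none}\\
      \set{u} & \set{z} & \set{u,z}\\
      \set{u} & \set{\ol{u},z} & \set{u,z}\\
      \set{u,z} & \set{\ol{u}} & \set{\ol{u},z}
    \end{array}
  \]
  In all cases $B' \sse \cl(T \cup \set{\ol{u}})$. If $T = \hat{B}$, then $U := A$ is allowed in a step from $(\hat{A},\hat{B})$, and the result dominates $(A,B')$. If $T = \es$, then $A \sse \cl(\set{u})$, and a starting pair dominates $(A,B')$.

  Part 3. In a shortest such run no pair is repeated. Let $n := n(F)$, and call a pair \emph{small} if both members are closures of at most three literals. There are $O(n^6)$ small pairs, and the starting pair is one of them. A step which extends the member reset in the previous step produces a small pair. So along consecutive pairs which are not small, it is always the same member which is extended. It takes $O(n)$ values there, while the other member takes $O(n^2)$ values.
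\end{proof}

\subsection{NP-completeness}

In a run, one member can follow a chain of implications while the other collects the complements of the literals on this chain. Choosing the chain is NP-hard.

\begin{thm}\label{thm:three}
  $\SSk{3} = \RSk{3}$ is NP-complete. Hardness holds already for unsatisfiable inputs.
\end{thm}
\begin{proof}
  For membership, guess a short run which finds a literal, make this literal true, and repeat until $\bot$ appears. A literal found by a run is implied by the current clause-set, so success implies unsatisfiability. Correctness now follows from Lemma \ref{lem:runs}, since instantiation does not increase $\sems$.

  For hardness consider a non-empty clause-set $Q_0$ with $\bot \notin Q_0$. Let $Q$ consist of five variable-disjoint copies of $Q_0$, and number the variables of $Q$ as $1, \dots, n$. The clause-set $F$ has the variables $p_{i,b}, q_{i,b}$ for $1 \le i \le n$ and $b \in \set{0,1}$, the variables $y_C$ for $C \in Q$, and three further variables $g, v, w$. With $p_{n+1,0} := p_{n+1,1} := g$, its clauses are:
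  \begin{enumerate}
  \item[(a)] $p_{i,b} \to q_{i,b}$;
  \item[(b)] $p_{i,b} \wedge q_{i,b} \to p_{i+1,b'}$ for $b' \in \set{0,1}$;
  \item[(c)] $p_{i,b} \vee y_C$, whenever giving value $b$ to variable $i$ satisfies $C$;
  \item[(d)] $\bigwedge_{C \in Q} y_C \to g$;
  \item[(e)] the four clauses consisting of $\ol{g}$, a literal of $v$ and a literal of $w$.
  \end{enumerate}
  In a model, $g$ would be false by (e), all $p_{i,b}$ false by (a) and (b), and all $y_C$ true by (c), contradicting (d). So $F \in \Usat$.

  Suppose that $(b_1, \dots, b_n)$ satisfies $Q$. Start a run with $p_{1,b_1}$, and reset the member containing it to $p_{2,b_2}, \dots, p_{n,b_n}$ in turn. At the end this member contains $g$. The other member contains all $\ol{p_{i,b_i}}$, hence all $y_C$, and hence also $g$. Once $g$ is true, the clauses (e) are refuted in space $3$. So $\sems(F) \le 3$.

  Now let $Q_0$ be unsatisfiable. We show that no run finds a literal. A run starting with $v$ or $w$ never changes its pair. For the other runs let $\mathcal{P}$ consist of $g$ and all $p_{i,b}$, $q_{i,b}$ and $\ol{y_C}$. We show by induction that every pair has the form $(P,N)$ with $P \sse \mathcal{P}$ and $N \sse \ol{\mathcal{P}}$.

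  Before closures are taken, this form holds at the start and is preserved by each step. Propagation from a subset of $\mathcal{P}$ stays inside $\mathcal{P}$. Propagation from a subset of $\ol{\mathcal{P}}$ only derives $\ol{p_{i,b}}$ from $\ol{q_{i,b}}$ and $y_C$ from $\ol{p_{i,b}}$, unless clause (d) becomes a unit or empty. So it suffices to show that these two kinds of propagation always leave two of the $y_C$ outside $N$.

  Consider the last time at which $N$ was reset, or the start if there is none. At that time $N = \cl(S)$ with $\abs{S} \le 2$. Since then $P$ has been reset with literals $u_1, \dots, u_m$, and $N$ has been extended by their complements. A reset of $P$ with $U = \set{u,z}$ needs a clause consisting of one literal from $\ol{\mathcal{P}}$ and otherwise literals from $\mathcal{P}$. Only the binary clauses (a) and (c) are of this kind, and so $\cl(U) = \cl(\set{u})$. Thus $u_{j+1} \in \cl(\set{u_j})$ for all $j < m$.

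  It follows that the $u_j$ include $\ol{y_C}$ for at most one $C$. Also, for each $i$ there is at most one $b$ such that they include $p_{i,b}$ or $q_{i,b}$. The literals of $S$ and the exceptional $y_C$ concern at most three copies of $Q_0$. In each of the other two copies, the literals $\ol{p_{i,b}} \in N$ describe a partial assignment. This assignment fails to satisfy some clause $C$ of the copy, and then $y_C$ is not derived.
\end{proof}

\section{Asymmetric width}
\label{sec:kres}

In \emph{$k$-resolution} \cite{KB}, every step must have a parent of length at most $k$. The other parent and the resolvent are unrestricted. For $F \in \Usat$, the asymmetric width $\whd(F)$ is the least $k$ such that $k$-resolution refutes $F$.

A stronger system which is decidable in polynomial time was given in \cite{Ku99}. In \cite[Subsection 5.1]{BK}, $k$-resolution itself is reduced to a problem about input resolution with a prescribed top clause. That problem can be avoided. We let only short clauses propagate, and use the long clauses only to detect conflicts.

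\begin{thm}\label{thm:kres}
  For every fixed $k$ it is decidable in polynomial time whether a clause-set $F$ has a $k$-resolution refutation.
\end{thm}
\begin{proof}
  Call a clause over $\var(F)$ \emph{short} if its length is at most $k$. Let $S$ be the set of short clauses of $F$. As long as possible, add a new short clause $C$ to $S$ if unit-clause propagation in $S$, started from $\varphi_C$, reaches an assignment falsifying a clause of $S \cup F$. There are at most $(2n(F)+1)^k$ short clauses, so this takes polynomial time. We claim that $F$ has a $k$-resolution refutation iff finally $\bot \in S$.

  First, every $C \in S$ has a subclause derivable by $k$-resolution. Suppose that $C$ was added after propagating $x_1, \dots, x_m$ with reasons $E_1, \dots, E_m \in S$. By induction each $E_i$ has a derivable subclause $E_i'$. For $i = m, \dots, 0$ we find a derivable clause $D_i \sse C \cup \set{\ol{x_1}, \dots, \ol{x_i}}$. For $D_m$ take a derivable subclause of the falsified clause. If $\ol{x_i} \notin D_i$, let $D_{i-1} := D_i$. Otherwise, if $x_i \notin E_i'$, let $D_{i-1} := E_i'$. In the remaining case let $D_{i-1}$ be the resolvent of $D_i$ and the short clause $E_i'$. Then $D_0 \sse C$.

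  For the converse, call a partial assignment \emph{stable} if it is closed under propagation in the final $S$, and falsifies no clause of $S \cup F$. If a short clause $C$ is not in $S$, then propagation from $\varphi_C$ ends in a stable assignment. So a short clause which no stable assignment falsifies belongs to $S$.

  We show by induction that no stable $\psi$ falsifies a clause derivable by $k$-resolution. For clauses of $F$ this holds by definition. Suppose that $\psi$ falsifies the resolvent of $D$ and a short clause $E$. By induction $E \in S$, so $\psi$ satisfies the resolution literal of $E$. But then $\psi$ falsifies $D$, contradicting the induction hypothesis. In particular, if $\bot$ is derivable, then $\bot \in S$.
\end{proof}

\section{Conclusion and outlook}
\label{sec:conclusion}

For unsatisfiable clause-sets, the complexity of the fixed levels is now known for all seven measures compared in \cite{BK}. For depth, hardness, tree-space and both forms of width, every level is in P. For resolution space and semantic space this holds only for the first two levels, unless $\mathrm{P} = \mathrm{NP}$. Two refinements remain open.

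\begin{quest}
  Theorem \ref{thm:three} uses one long clause, and Theorem \ref{thm:four} uses clauses of length four. Does the same classification hold for clauses of length at most three?
\end{quest}

\begin{quest}
  What is the least $k_0$ in Corollary \ref{cor:pcr}, and does monomial space also have an NP-complete level?
\end{quest}

\end{document}
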